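# ON UNIVERSAL ASYMPTOTIC OPTIMALITY OF THE RECURSIVE FOURIER SERIES ALGORITHM FOR PATTERN CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

In learning with a teacher one observes patterns $X_n$ in $N$-dimensional space with labels $\rho_n=\pm1$, and seeks discriminant functions $D_n$ whose probability of misclassification tends to the Bayes risk. Such a sequence is called AO(I) if the convergence holds with probability one, and AO(II) if it holds in the mean. For an orthonormal basis $\{\varphi_i\}$, Watanabe [16] studied the algorithm

$$D_n(x)=D_{n-1}(x)+a_n\Big(\rho_n\sum_{i\le\Gamma(n)}\varphi_i(x)\varphi_i(X_n)-D_{n-1}(x)\Big),\qquad D_0=0. \tag{1.1}$$

Assuming square integrable class densities and a moment bound on the basis, he proved AO(II) when $a_n\Gamma(n)\to0$ and AO(I) when $\sum a_n^2\Gamma(n)<\infty$. He obtained parallel results for a kernel algorithm.

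For recursive kernel rules the assumptions on the distribution have since been removed. Devroye and Wagner [7] allowed arbitrary densities, Krzyżak and Pawlak [10] allowed arbitrary distributions, and Greblicki and Pawlak [9] found necessary and sufficient conditions on the bandwidths of one such rule. For rules based on truncated Fourier series, the consistency theorems known to us still assume densities; see Van Ryzin [15], Rutkowski [13] for recursive rules, and Greblicki and Pawlak [8]. The standard theorem [5, Chapter 17] treats the non-recursive rule with a uniformly bounded basis and $L^2$ densities. It gives AO(I) when $\Gamma(n)\to\infty$ and $\Gamma(n)\log n/n\to0$.

We show that (1.1), without modification, can be asymptotically optimal *universally*, that is, for every distribution, and we find the threshold at which this property is lost. Take the trigonometric basis on the $N$-dimensional cube, and use at step $n$ the frequencies of Euclidean length at most $R_n\uparrow\infty$. Let $a_n\to0$ and $\sum a_n=\infty$. Our main results are as follows.

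**(a)** Let $N\le2$ and $a_n\Gamma(n)\to0$. Suppose that $a_n/\log(R_n/R_{n-1})\to\lambda\in(0,\infty)$, with an error $o((\log R_n)^{-1/2})$ if $N=2$. Then the algorithm is AO(I) for all densities, square integrable or not. It is AO(I) for all distributions **if and only if $\lambda\le(3-N)/2$**, and the same holds for AO(II).

**(b)** For $N=3$ it is AO(I) for all distributions with $R_n=n^\gamma$, $0<\gamma<1/3$, and explicit gains $a_n\sim1/(n\log n\log\log n)$.

**(c)** In any dimension, and with no regularity of $a_n$ or $R_n$, universal AO(II) forces
$$\limsup_{n\to\infty}\frac{a_1+\dots+a_n}{\log R_n}\le\frac{3-N}2 .$$

Hence this algorithm can be made universally asymptotically optimal **exactly when $N\le3$**. Its non-recursive counterpart fails in every dimension.

The reason is that the recursion averages Dirichlet kernels of different orders, and sufficiently small gains make the average nearly positive. Positive summation kernels have long been inserted into series estimates deliberately (e.g. Winter [17]); here the recursion produces them. The positivity itself is a classical property of Bessel integrals [3], [11], [14]. The same critical dimension occurs in Robert and Vargas [12, Lemma 3.2], who show that $\log_+(1/|t|)$ is positive definite exactly when $N\le3$.

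Section 2 contains definitions and lemmas. Section 3 keeps an arbitrary basis and $L^2$ densities, and weakens Watanabe's summability condition for AO(I). Section 4 proves the positive assertions in (a) and (b). Section 5 proves (c), which also completes (a).

## § 2. Formulation and Preliminaries.

Let $(X,\rho),(X_1,\rho_1),\dots$ be independent and identically distributed. Let $\mu$ be the law of $X$ and $\eta(x)=\mathrm E[\rho\mid X=x]$. A discriminant function $g$ assigns the label $+1$ exactly where $g\ge0$. Its probability of misclassification $L(g)$ and the Bayes risk $L^*$ satisfy

$$L(g)-L^*=\int_{\{g\ge0\}\triangle\{\eta\ge0\}}|\eta|\,d\mu . \tag{2.1}$$

If $\mu$ has a density $f$, we write $D=\eta f$ for the optimal discriminant function.

DEFINITION 1. $\{D_n\}$ is AO(I) if $L(D_n)\to L^*$ with pr. 1, and AO(II) if $\mathrm EL(D_n)\to L^*$. It has either property *universally* if it has it for every law of $(X,\rho)$.

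By bounded convergence, AO(I) implies AO(II). Throughout, $\Gamma(n)\uparrow\infty$ are positive integers and

$$0<a_1\le1,\qquad 0<a_n<1\ \ (n\ge2),\qquad a_n\to0,\qquad \sum a_n=\infty . \tag{2.2}$$

The letters $c,C$ denote positive constants, and $u\asymp v$ means $cv\le u\le Cv$.

Put $K_n(x,y)=\sum_{i\le\Gamma(n)}\varphi_i(x)\varphi_i(y)$ and $\xi_n=\rho_nK_n(\cdot,X_n)$. Put also $P_n=\prod_{i=2}^n(1-a_i)^{-1}$ and $p_n=a_nP_n$. Then $P_n\uparrow\infty$, $p_n=P_n-P_{n-1}$ for $n\ge2$, and (1.1) becomes

$$D_n=\sum_{i\le n}w_{ni}\xi_i,\qquad w_{ni}=p_i/P_n .$$

Here $w_{ni}\le a_i$, $w_{ni}\to0$ for fixed $i$, and $\sum_iw_{ni}\to1$. Consequently each of the conditions $a_n\Gamma(n)\to0$ and $\sum a_n^2\Gamma(n)<\infty$ implies

$$\sum_{i\le n}w_{ni}^2\Gamma(i)\longrightarrow0 . \tag{2.3}$$

The first lemma is a weighted form of a strong law of de Acosta [1].

LEMMA 2.1. *Let $Y_n$ be independent centered random elements of a separable Banach space, with $\sum a_n^2\mathrm E\|Y_n\|^2<\infty$. Put $T_n=\sum_{i\le n}p_iY_i$. If $\mathrm E\|T_n\|=o(P_n)$, then $\|T_n\|=o(P_n)$ with pr. 1.*

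PROOF. The Efron–Stein inequality gives $\operatorname{Var}\|T_n\|\le2\sum_{i\le n}p_i^2\mathrm E\|Y_i\|^2$. Let $n_l$ be the last $n$ with $P_n\le2^l$. Since $\|T_n\|$ is a submartingale, Doob's inequality yields

$$\Pr\Big(\max_{n\le n_l}\|T_n\|>\mathrm E\|T_{n_l}\|+\varepsilon2^l\Big)\le2\varepsilon^{-2}4^{-l}\sum_{P_i\le2^l}p_i^2\,\mathrm E\|Y_i\|^2 .$$

The sum over $l$ is at most $C\varepsilon^{-2}\sum a_i^2\mathrm E\|Y_i\|^2$. Now apply the Borel–Cantelli lemma, noting that $P_n>2^{l-1}$ for $n_{l-1}<n\le n_l$. ∎

The remaining lemmas concern the torus $\mathbb T^N=[-\pi,\pi)^N$, with normalized Lebesgue measure and norms $\|\cdot\|_p$. Differences are reduced modulo $2\pi$, and $B(x,r)$ is the closed ball. The degree of a trigonometric polynomial is the largest Euclidean length of its frequencies. Put

$$S_r(x)=\sum_{k\in\mathbb Z^N,\ |k|\le r}e^{\mathrm ik\cdot x},\qquad T*\nu(x)=\int T(x-y)\,\nu(dy).$$

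On $\mathbb R^N$ we write $\hat\phi(x)=\int\phi(t)e^{\mathrm it\cdot x}dt$. If $\phi$ is continuous with compact support and $\hat\phi$ is integrable, Poisson's formula reads

$$\sum_k\phi(k)e^{\mathrm ik\cdot x}=\sum_{m\in\mathbb Z^N}\hat\phi(x+2\pi m). \tag{2.4}$$

It holds almost everywhere, and everywhere if $\phi$ is smooth.

The next lemma transfers estimates from Lebesgue measure to an arbitrary $\mu$. It combines the covering argument of kernel regression [6] with a reproducing kernel.

LEMMA 2.2. *Let $R\ge1$ and $d_R(x)=R^N\mu(B(x,1/R))$. For every trigonometric polynomial $T$ of degree at most $2R$,*

$$\int\frac{|T|}{d_R}\,d\mu\le C\|T\|_1,$$

*where $C$ depends only on $N$.*

PROOF. We have $d_R>0$ $\mu$-a.e.; let $\nu=\mu/d_R$. A set $E$ of diameter at most $1/R$ lies in $B(x,1/R)$ for each $x\in E$. Therefore $\nu(E)\le R^{-N}$.

Take a smooth compactly supported $\chi$ equal to 1 on $\{|t|\le2\}$, and put $U(x)=\sum_k\chi(k/R)e^{\mathrm ik\cdot x}$. By (2.4), $|U(x)|\le CR^N(1+R|x|)^{-N-1}$. Dividing the torus into cubes of side $\asymp1/R$ and diameter at most $1/R$, we get $\sup_y\int|U(x-y)|\,\nu(dx)\le C$. Since $T(x)=\int U(x-y)T(y)\,dy$, Fubini's theorem finishes the proof. ∎

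Put $\kappa(t)=(\log(2+t))^{(N-1)/2}$. For $N=1$, part (2) below is a form of Sidon's inequality.

LEMMA 2.3. (1) *For $r\ge1$, $|S_r(x)|\le Cr^{N-1}/|x|$ and $\|S_r\|_1^2\le Cr^{N-1/2}$.*

(2) *If $N\le2$, $t\ge1$ and $|b(r)|\le1$, then $\big\|\int_t^{2t}S_r\,b(r)\,dr/r\big\|_1\le C\kappa(t)$.*

PROOF. We use $|x|\le C\sum_{q\le N}|1-e^{\mathrm ix_q}|$.

(1) Each $(1-e^{\mathrm ix_q})S_r$ has $O(r^{N-1})$ nonzero coefficients, all equal to $\pm1$. This gives the pointwise bound, and also $\||x|S_r\|_2^2\le Cr^{N-1}$. Hence

$$\|S_r\|_1\le\|(1+r^{1/2}|x|)S_r\|_2\,\|(1+r^{1/2}|x_1|)^{-1}\|_2\le Cr^{N/2-1/4}.$$

(2) Call the integral $T$. Its coefficients are bounded by 1, vanish for $|k|>2t$, and differ by at most $1/t$ at neighbouring lattice points. By Parseval's identity, $\|(1+t|x|)T\|_2\le Ct^{N/2}$. For $N\le2$ we have $\|(1+t|x|)^{-1}\|_2\le Ct^{-N/2}\kappa(t)$. Apply Schwarz's inequality. ∎

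Let $\omega_N$ be the volume of the unit ball. Define

$$j(u)=\frac1{\omega_N}\int_{|t|\le1}\cos(ut_1)\,dt=c_Nu^{-N/2}J_{N/2}(u),\qquad I_s(v)=\int_0^vj(u)u^{s-1}du\quad(s>0).$$

LEMMA 2.4. *Let $\beta=s-(N+3)/2$.*

(1) *If $\beta\le0$, then $I_s\ge0$.*

(2) *$I_s(v)=O(1+v^\beta)$ as $v\to\infty$. If $\beta>0$, then $I_s$ takes negative values.*

(3) *If $N=3$, then $I_3(v)\asymp\min(v,1)^3$ for $v>0$.*

PROOF. (1) It is known that $\int_0^vu^bJ_\alpha(u)\,du\ge0$ for all $v>0$ whenever $\alpha\ge1/2$ and $-\alpha-1<b\le1/2$ (Cooke [3], Makai [11]; see [2, Theorem A]). Take $\alpha=N/2$ and $b=\beta+1/2$.

(2) (Cf. Steinig [14].) The function $y(u)=\sqrt u\,J_{N/2}(u)$ satisfies $y=-y''+\frac14(N^2-1)u^{-2}y$. Both $y$ and $y'$ are bounded on $[1,\infty)$, and $\limsup y'>0$. Two integrations by parts give

$$I_s(v)=c_N\int_0^vu^\beta y(u)\,du=-c_Nv^\beta y'(v)+o(v^\beta)+O(1),$$

and both assertions follow.

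(3) Here $j(u)=3(\sin u-u\cos u)/u^3$, which is positive on $[0,\pi]$, and $I_3(v)=3(\operatorname{Si}v-\sin v)$. For $v\ge\pi$ the sine integral is bounded and satisfies $\operatorname{Si}v\ge\operatorname{Si}(2\pi)>1.4$. ∎

## § 3. $L^2$-case.

In this section only, the pattern space is any measurable subset of $\mathbb R^N$ and $\{\varphi_i\}$ is any orthonormal basis of its $L^2$ space. As in [16], we assume that $X$ has a density $f\in L^2$ with $\sup_i\int\varphi_i^2f\,dx<\infty$. Fix any function $\psi>0$ with $\int\psi^2dx=1$, and put

$$\Lambda_n^2=\mathrm E\Big(\int|K_n(x,X)|\,\psi(x)\,dx\Big)^2 .$$

THEOREM 3.1. *Under these assumptions, if* (2.3) *holds and $\sum a_n^2\Lambda_n^2<\infty$, then $\int|D_n-D|\psi\,dx\to0$ with pr. 1, and $\{D_n\}$ is* AO(I).

PROOF. $\mathrm E\xi_n$ is a partial sum of the expansion of $D$, so $\mathrm ED_n\to D$ in $L^2$. By independence,
$$\mathrm E\|D_n-\mathrm ED_n\|_2^2\le C\sum_iw_{ni}^2\Gamma(i)\to0 .$$
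The norm of $L^1(\psi\,dx)$ is dominated by that of $L^2$. Lemma 2.1, applied in $L^1(\psi\,dx)$ to $\xi_n-\mathrm E\xi_n$, gives the first assertion.

It follows that, with pr. 1, $D_n\to D$ in measure with respect to the finite measure $|D|\,dx$. By (2.1),
$$L(D_n)-L^*\le\int_{\{|D_n-D|\ge|D|\}}|D|\,dx\to0 .\qquad∎$$

REMARK. Schwarz's inequality gives $\Lambda_n^2\le C\Gamma(n)$, so the condition $\sum a_n^2\Gamma(n)<\infty$ of [16, Corollary 3.1.2] implies ours. The converse is false. For cubic trigonometric partial sums and constant $\psi$ we have $\Lambda_n=O(\log^N\Gamma(n))$. With $a_n=n^{-\alpha}$, $1/2<\alpha\le1$, Theorem 3.1 then allows every $\Gamma(n)=o(n^\alpha)$, whereas the condition of [16] forces $\Gamma(n)=o(n^{2\alpha-1})$.

## § 4. Distribution-free case.

From now on the pattern space is $\mathbb T^N$, and the law of $(X,\rho)$ is arbitrary.

LEARNING ALGORITHM. Let $1\le R_1\le R_2\le\cdots\to\infty$ and let (2.2) hold. Put $D_0=0$ and

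$$D_n(x)=D_{n-1}(x)+a_n\big(\rho_nS_{R_n}(x-X_n)-D_{n-1}(x)\big). \tag{4.1}$$

This is (1.1) for the basis $1,\sqrt2\cos k\cdot x,\sqrt2\sin k\cdot x$ ordered by $|k|$, with $\Gamma(n)=S_{R_n}(0)\asymp R_n^N$. Its mean is

$$\mathrm ED_n=G_n*(\eta\mu),\qquad G_n=\sum_{i\le n}w_{ni}S_{R_i}.$$

DEFINITION 2. Let $N\le2$. The schedule $\{a_n,R_n\}$ is *regular of index* $\lambda\in(0,\infty)$ if $R_n$ increases strictly, $a_n\Gamma(n)\to0$, and

$$\Big(\frac{a_n}{\log(R_n/R_{n-1})}-\lambda\Big)\kappa(R_n)\longrightarrow0 .$$

We shall compare $G_n$ with the Riesz kernel

$$F_R(x)=\sum_k\phi(k/R)e^{\mathrm ik\cdot x}=\int_0^RS_r(x)\,\lambda\Big(\frac rR\Big)^\lambda\frac{dr}r,\qquad\phi(t)=(1-|t|^\lambda)_+ .$$

LEMMA 4.1. *For a regular schedule of index $\lambda$, $\|G_n-F_{R_n}\|_1\to0$.*

PROOF. Define $P(r)$ on $[R_1,\infty)$ by $P(R_n)=P_n$, with $\log P$ linear in $\log r$ between these points. On $(R_{n-1},R_n)$ the slope $\ell(r)=rP'(r)/P(r)$ equals $-\log(1-a_n)/\log(R_n/R_{n-1})$. Since $a_n=o(R_n^{-N})$, regularity gives $(\ell(r)-\lambda)\kappa(r)\to0$. In particular $\ell$ is bounded, and

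$$P(r)/P(R)\le C(r/R)^{\lambda/2}\qquad(R_1\le r\le R). \tag{4.2}$$

Write $R=R_n$. First we replace the sum $G_n$ by $\tilde G_n=P_n^{-1}\int_{R_1}^RS_rP'(r)\,dr$. For $R_{i-1}\le r\le R_i$ we have $|S_{R_i}-S_r|\le\Gamma(i)-\Gamma(i-1)$. Therefore

$$\|G_n-\tilde G_n\|_\infty\le\frac C{P_n}+\sum_{i=2}^na_i\Gamma(i)\,\frac{P_i}{P_n}\,\frac{\Gamma(i)-\Gamma(i-1)}{\Gamma(i)} .$$

Group the indices according to $2^{-l-1}R<R_i\le2^{-l}R$. Since $\Gamma(i)\asymp R_i^N$, the last factors have bounded sum in each group. By (4.2), the $l$-th group contributes at most $C2^{-l\lambda/2}\sup\{a_i\Gamma(i):R_i>2^{-l-1}R\}$. The total tends to zero by dominated convergence.

Next, uniformly on the torus,

$$\tilde G_n-F_R=\int_{R_1}^RS_r\,b(r)\frac{dr}r+O(R^{-\lambda}),\qquad b(r)=\ell(r)\frac{P(r)}{P(R)}-\lambda\Big(\frac rR\Big)^\lambda .$$

Let $\varepsilon_R=\sup_{r\ge\sqrt R}|\ell(r)-\lambda|$, so that $\varepsilon_R\kappa(R)\to0$. We have $P(r)/P(R)=\exp(-\int_r^R\ell(u)\,du/u)$. Hence, for large $R$ and $r\ge\sqrt R$,

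$$|b(r)|\le\varepsilon_R\,(r/R)^{\lambda-\varepsilon_R}\big(1+\lambda\log(R/r)\big)\le C\varepsilon_R(r/R)^{\lambda/4}.$$

For $r<\sqrt R$, (4.2) gives $|b(r)|\le CR^{-\lambda/8}(r/R)^{\lambda/4}$. Apply Lemma 2.3 (2) on dyadic intervals and sum the geometric series. This gives

$$\|\tilde G_n-F_R\|_1\le C\kappa(R)(\varepsilon_R+R^{-\lambda/8})\to0 .\qquad∎$$

THEOREM 4.1. *Let $N\le2$, and let the schedule in* (4.1) *be regular of index $\lambda$.*

(1) *If $X$ has a density, then $\|D_n-D\|_1\to0$ with pr. 1, and $\{D_n\}$ is* AO(I).

(2) *If $\lambda\le(3-N)/2$, then $\{D_n\}$ is universally* AO(I).

PROOF. For any law of $(X,\rho)$ we have $\|\xi_i\|_2^2=\Gamma(i)$. Hence $\mathrm E\|D_n-\mathrm ED_n\|_2^2\to0$ by (2.3). Lemma 2.3 (1) and regularity give

$$\sum_{n\ge2}a_n^2\|S_{R_n}\|_1^2\le C\sum_{n\ge2}a_nR_n^{-1/2}\le C\sum_{n\ge2}R_n^{-1/2}\log\frac{R_n}{R_{n-1}}\le C\int_1^\infty r^{-3/2}dr<\infty .$$

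So Lemma 2.1 applies in $L^1(\mathbb T^N)$. Together with Lemma 4.1 it shows that

$$\|D_n-F_{R_n}*(\eta\mu)\|_1\longrightarrow0\quad\text{with pr. 1}. \tag{4.3}$$

Writing $\phi$ as a mixture of indicators of balls, we find

$$\hat\phi(x)=\lambda\omega_N\int_0^1j(r|x|)r^{N+\lambda-1}dr=\lambda\omega_N|x|^{-N-\lambda}I_{N+\lambda}(|x|).$$

By Lemma 2.4 (2), this is $O(|x|^{-N-\lambda}+|x|^{-(N+3)/2})$ at infinity. It is integrable because $N\le2$. Thus

$$F_R(x)=\sum_mR^N\hat\phi\big(R(x+2\pi m)\big)\ \text{ a.e.},\qquad\sup_R\|F_R\|_1<\infty . \tag{4.4}$$

(1) Each Fourier coefficient of $F_R$ tends to 1, so (4.4) implies $F_R*D\to D$ in $L^1$. Now use (4.3) and the inequality $L(D_n)-L^*\le\|D_n-D\|_1$.

(2) By Lemma 2.4 (1), $\hat\phi\ge0$. Also $\hat\phi(x)\ge\cos1\cdot\int\phi>0$ for $|x|\le1$. From (4.4) and the continuity of $F_R$ we obtain $F_R\ge0$ everywhere, and $F_R(x)\ge cR^N$ for $|x|\le1/R$. Therefore

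$$M_n:=F_{R_n}*\mu\ge c\,d_{R_n}.$$

Moreover, the probability measures $F_R(z)\,dz$ converge weakly to the unit mass at 0.

Let $h$ be a real trigonometric polynomial with Lipschitz constant $C_h$. Decompose

$$D_n-hM_n=\big[D_n-F_{R_n}*(\eta\mu)\big]+F_{R_n}*\big((\eta-h)\mu\big)+\int F_{R_n}(\cdot-y)\big(h(y)-h(\cdot)\big)\mu(dy).$$

In the norm $\|\cdot\|_1$, the first term tends to zero by (4.3). The second is at most $\int|\eta-h|\,d\mu$. The third is at most $C_h\int|z|F_{R_n}(z)\,dz$, which tends to zero.

For large $n$, the polynomial $D_n-hM_n$ has degree at most $2R_n$. By Lemma 2.2, on the event in (4.3),

$$\limsup_n\int\Big|\frac{D_n}{M_n}-\eta\Big|\,d\mu\le C\limsup_n\|D_n-hM_n\|_1+\int|h-\eta|\,d\mu\le(C+1)\int|h-\eta|\,d\mu .$$

The constant does not depend on $h$, and trigonometric polynomials are dense in $L^1(\mu)$. So the left side is zero. Since $M_n>0$ $\mu$-a.e., (2.1) gives $L(D_n)-L^*\le\int|D_n/M_n-\eta|\,d\mu\to0$. ∎

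In dimension three the bound $(3-N)/2$ leaves no positive index, and smaller gains are needed.

THEOREM 4.2. *Let $N=3$, $0<\gamma<1/3$ and $W(r)=\log\log(e+r)$. Put $R_n=n^\gamma$ for $n\ge0$, and*

$$a_n=1-W(R_{n-1})/W(R_n),$$

*so that $a_n\sim1/(n\log n\log\log n)$. Then* (4.1) *is universally* AO(I).

PROOF. Put $q_i=W(R_i)-W(R_{i-1})\le C/i$. Then $W(R_n)D_n=\sum_{i\le n}q_i\xi_i$. The function $h(r)=rW'(r)$ is asymptotic to $1/\log r$ and decreases on some half-line $[r_0,\infty)$. Put $g(r)=h(\max(r,r_0))$, and define

$$H_R(x)=\omega_3\int_0^Rr^2j(r|x|)\,g(r)\,dr\qquad(x\in\mathbb T^3).$$

*The mean kernel.* We first show that

$$\sup_n\|W(R_n)G_n-H_{R_n}\|_\infty<\infty . \tag{4.5}$$

Write $R=R_n$; we may assume $R\ge2$. With $\Gamma(0)=1$, the function $W(R)G_n=\sum_{i\le n}q_iS_{R_i}$ differs from $\int_0^RS_rW'(r)\,dr$ by at most

$$\sum_iq_i\big(\Gamma(i)-\Gamma(i-1)\big)\le C\sum_l2^{-l}2^{3\gamma l}<\infty .$$

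This integral equals $\sum_k\phi_R(k)e^{\mathrm ik\cdot x}$, where $\phi_R(t)=(W(R)-W(|t|))_+$. For $z\in\mathbb R^3$ and $\zeta=|z|>0$, an integration by parts gives

$$\hat\phi_R(z)=\omega_3\int_0^Rr^2j(r\zeta)h(r)\,dr=\frac{4\pi}{\zeta^3}\Big[-h(R)\sin R\zeta+\int_0^R(W'+h')(r)\sin r\zeta\,dr\Big].$$

The function $W'+h'$ is bounded and has integrable derivative, so the last integral is $O(1/\zeta)$ uniformly in $R$. Hence

$$|\hat\phi_R(z)|\le C\big(\zeta^{-3}/\log R+\zeta^{-4}\big),\qquad|\hat\phi_R(z)|\le CR^3. \tag{4.6}$$

Let $\chi$ be a smooth even probability density supported in the unit ball. Convolve $\phi_R$ with $\varepsilon^{-3}\chi(\cdot/\varepsilon)$, where $\varepsilon=R^{-3}$. Since $\phi_R$ is 1-Lipschitz, this changes $O(R^3)$ lattice values, each by at most $\varepsilon$. By (2.4),

$$\sum_k\phi_R(k)e^{\mathrm ik\cdot x}=\sum_m\hat\phi_R(x+2\pi m)\,\hat\chi\big(\varepsilon(x+2\pi m)\big)+O(1).$$

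By (4.6), the terms with $m\ne0$ contribute at most

$$C+\frac C{\log R}\sum_{m\ne0}|m|^{-3}\min(1,R^3/|m|)\le C .$$

The term $m=0$ is $\hat\phi_R(x)(1+O(\varepsilon))=\hat\phi_R(x)+O(1)$. Finally $\hat\phi_R(x)=H_R(x)+O(1)$, because $g=h$ beyond $r_0$. This proves (4.5).

*The bias.* Lemma 2.4 (3) gives, for all $t>0$,

$$\int_0^tr^2j(r|x|)\,dr\asymp\min(t,1/|x|)^3=3\int_0^tr^2\mathbf 1\{|x|\le1/r\}\,dr .$$

The non-increasing function $g\mathbf 1_{[0,R]}$ is a positive mixture of indicators $\mathbf 1_{[0,t]}$. Hence $H_R\ge0$, and for every bounded measurable $u\ge0$,

$$H_R*(u\mu)(x)\asymp\int_0^Rr^2g(r)\int_{B(x,1/r)}u\,d\mu\;dr . \tag{4.7}$$

Let $M_R(x)$ denote the right side for $u=1$.

The differentiation theorems for an arbitrary measure (see [4, Section 2]) state that, for $\mu$-almost every $x$,

$$\liminf_{r\to\infty}d_r(x)>0,\qquad\int_{B(x,1/r)}|\eta-\eta(x)|\,d\mu=o\big(\mu(B(x,1/r))\big).$$

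Since $\int^\infty g(r)\,dr/r=\infty$, at such points $M_R(x)\uparrow\infty$. Use (4.5), and (4.7) with $u=|\eta-\eta(x)|$, to obtain

$$W(R_n)\,\mathrm ED_n(x)=\eta(x)\,H_{R_n}*\mu(x)+o\big(M_{R_n}(x)\big). \tag{4.8}$$

*The fluctuation.* For $R\ge1$ we have $M_R\ge g(R)d_R/3$. We also have $M_R\ge c$, because $B(x,1/r)$ is the whole torus for small $r$. The function $\mathrm E\xi_i(x)^2=S_{R_i}^2*\mu(x)$ is a polynomial of degree at most $2R_i$ and $L^1$ norm $\Gamma(i)$. By Lemma 2.2,

$$\int\sum_i\frac{q_i^2\,\mathrm E\xi_i(x)^2}{M_{R_i}(x)^2}\,\mu(dx)\le C\sum_i\frac{q_i^2\Gamma(i)}{g(R_i)}\le C\sum_ii^{3\gamma-2}\log(i+1)<\infty .$$

Kolmogorov's strong law now shows that, for $\mu$-almost every $x$,

$$W(R_n)\big(D_n(x)-\mathrm ED_n(x)\big)=o\big(M_{R_n}(x)\big)\quad\text{with pr. 1}.$$

Combine this with (4.8) and $H_R*\mu\asymp M_R$. By Fubini's theorem, with pr. 1, $D_n(x)$ eventually has the sign of $\eta(x)$ at $\mu$-almost every $x$ where $\eta(x)\ne0$. Dominated convergence in (2.1) completes the proof. ∎

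REMARK. An injective Borel transformation of the patterns preserves the Bayes risk. After applying $\arctan$ to each coordinate, Theorems 4.1 (2) and 4.2 therefore cover all distributions on $\mathbb R^N$, $N\le3$.

## § 5. Inconsistent case.

In this section $N$ is arbitrary, and we assume only (2.2) and $1\le R_n\uparrow\infty$. Put

$$\lambda^*=\limsup_n\frac{a_1+\dots+a_n}{\log R_n}=\limsup_n\frac{\log P_n}{\log R_n}\in[0,\infty].$$

Let $e_1$ be the first coordinate vector. We first show that large gains force the mean kernel to take substantial negative values.

LEMMA 5.1. *If $\lambda^*>(3-N)/2$, there exist $\delta\in(0,1)$, integers $n_l\to\infty$ and positive numbers $\zeta_l\to0$ such that*

$$G_{n_l}(\zeta_le_1)\le-\delta\,G_{n_l}(0).$$

PROOF. For $t\ge1$ and $v\ge0$ put

$$Q(t)=\sum_{R_i\le t}p_iR_i^N,\qquad A_v(t)=\sum_{R_i\le t}p_iR_i^N\,j(vR_i/t).$$

Then $Q(t)\to\infty$. By Riemann sums, $S_r(ue_1/r)=\omega_Nr^N(j(u)+o(1))$ as $r\to\infty$, uniformly for bounded $u$. If $n(t)$ is the last index with $R_{n(t)}\le t$, it follows that

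$$G_{n(t)}(ve_1/t)\big/G_{n(t)}(0)=A_v(t)/Q(t)+o(1).$$

So it suffices to find $v>0$ with

$$\liminf_{t\to\infty}A_v(t)/Q(t)<0. \tag{5.1}$$

Let $\sigma=\limsup\log Q(t)/\log t$. If $Q(t)=O(t^s)$, then

$$\sum_{R_i\le t}p_i\le\sum_{1\le2^l\le t}2^{-lN}Q(2^{l+1})\le C\sum_{1\le2^l\le t}2^{l(s-N)} .$$

As $P_n\to\infty$, this forces $s\ge N$, and then $\lambda^*\le s-N$. Hence $\sigma\ge N+\lambda^*>(N+3)/2$.

*Suppose that $\sigma=\infty$.* Choose $v$ with $j(v)<0$, and $\theta\in(0,1)$ with $j(v\tau)\le j(v)/2$ for $\theta\le\tau\le1$. Then

$$A_v(t)\le\tfrac12j(v)\big(Q(t)-Q(\theta t)\big)+Q(\theta t).$$

We have $\liminf Q(\theta t)/Q(t)=0$, since otherwise $Q$ would grow at most polynomially. This gives (5.1).

*Suppose that $\sigma<\infty$.* By Lemma 2.4 (2), choose $v$ with $I_\sigma(v)<0$. The function
$$\Psi(s)=\int_0^1j(v\tau)\tau^{s-1}d\tau=v^{-s}I_s(v)$$
is continuous. So we can fix $c_0>0$ and $s\in(0,\sigma)$ with

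$$s\Psi(s)\le-c_0,\qquad(\sigma-s)/s<c_0/2 .$$

Put $U(T)=\int_1^TQ(t)t^{-s-1}dt$. Since $Q(t)t^{-s}$ is unbounded and $U(2t)\ge cQ(t)t^{-s}$, we have $U(T)\to\infty$. On the other hand, $U(T)\le T^{\sigma-s+o(1)}$, and $TU'(T)=Q(T)T^{-s}$ almost everywhere. Therefore

$$\liminf_{T\to\infty}\frac{Q(T)T^{-s}}{U(T)}\le\sigma-s . \tag{5.2}$$

Let $\Sigma(T)=\sum_{R_i\le T}p_iR_i^{N-s}$. Termwise integration shows that $\Sigma(T)\ge sU(T)$. Substituting $\tau=R_i/t$ and using $|j|\le1$, we obtain

$$\begin{aligned}\int_1^TA_v(t)t^{-s-1}dt&=\sum_{R_i\le T}p_iR_i^{N-s}\int_{R_i/T}^1j(v\tau)\tau^{s-1}d\tau\\&\le\Psi(s)\Sigma(T)+\frac{Q(T)T^{-s}}s\le-c_0U(T)+\frac{Q(T)T^{-s}}s .\end{aligned}$$

By (5.2), this is at most $-c_0U(T)/2$ along a sequence $T\to\infty$. Since $U(T)\to\infty$, it follows that $\liminf A_v/Q\le-c_0/2$. ∎

THEOREM 5.1. *If* (4.1) *is universally* AO(II), *then $\lambda^*\le(3-N)/2$.*

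PROOF. Put $u_{ni}=w_{ni}\Gamma(i)/G_n(0)$ and $V_n=\sum_iu_{ni}^2$. Then $\sum_iu_{ni}=1$. Since $|S_{R_i}|\le\Gamma(i)$, for every law and every $x$ we have

$$\operatorname{Var}\big(D_n(x)/G_n(0)\big)\le V_n . \tag{5.3}$$

We first show that $V_n\to0$. Otherwise $V_n\ge\theta>0$ along a subsequence. Take $X\equiv0$ and $\mathrm E\rho=\varepsilon=\theta/16$. Then $D_n(0)/G_n(0)=\varepsilon+Z$, where $Z=\sum_iu_{ni}(\rho_i-\varepsilon)$ is centered and $|Z|\le2$. Along the subsequence $\mathrm EZ^2\ge3\theta/4$, so

$$3\varepsilon\le\tfrac14\mathrm EZ^2\le\tfrac12\mathrm E|Z|=\mathrm E\max(-Z,0)\le\varepsilon+2\Pr(Z<-\varepsilon).$$

Thus $\Pr(D_n(0)<0)\ge\varepsilon$ and $\mathrm EL(D_n)-L^*\ge\varepsilon^2$, contrary to AO(II).

Now suppose that $\lambda^*>(3-N)/2$. Take $\delta,n_l,\zeta_l$ from Lemma 5.1, and put $\varepsilon=\delta/16$ and $g_l=G_{n_l}/G_{n_l}(0)$. Then $|g_l|\le1$. By Lemma 2.3 (1), and because $u_{ni}\to0$ for fixed $i$, $g_l\to0$ uniformly outside every neighbourhood of 0. Passing inductively to a subsequence, we may assume that $\zeta_1\le1$, $\zeta_{l+1}\le\zeta_l/4$, and

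(i) $|g_l(z)|\le\varepsilon^l$ for $|z|\ge\zeta_{l-1}/2$ and $l\ge2$;

(ii) $g_l(z)\le-\delta/2$ for $|z-\zeta_le_1|\le2\zeta_{l+1}$;

(iii) $V_{n_l}\le\varepsilon^{2l}/8$.

Here (ii) is obtained from the continuity of $g_l$ when the next term is chosen.

Let $\nu$ be the law of $\sum_lb_l\zeta_le_1$, where the digits $b_l\in\{0,1\}$ are independent and $\Pr(b_l=1)=\varepsilon$. A point determines its digits, because $\sum_{q>l}\zeta_q\le\frac43\zeta_{l+1}\le\zeta_l/3$. Let the two labels be equally likely. Let $X$ have law $\nu$ when $\rho=1$, and let $X=-e_1$ when $\rho=-1$. Then $L^*=0$, and

$$2\,\mathrm ED_{n_l}(x)/G_{n_l}(0)=\int g_l(x-y)\,\nu(dy)-g_l(x+e_1).$$

Fix $l\ge2$ and a point $x$ in the support of $\nu$ whose $l$-th digit is 1. Let $E$ be the set of points having the same first $l-1$ digits as $x$. Its mass $\beta=\nu(E)$ is at least $\varepsilon^{l-1}$. We estimate the right side in three parts.

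- Points of the support outside $E$, and also the point $-e_1$, are at distance at least $\zeta_{l-1}/2$ from $x$. By (i), together they contribute at most $2\varepsilon^l\le2\varepsilon\beta$.
- Points of $E$ with $l$-th digit 1 contribute at most $\varepsilon\beta$.
- Points $y\in E$ with $l$-th digit 0 have mass at least $\beta/2$ and satisfy $|x-y-\zeta_le_1|\le2\zeta_{l+1}$. By (ii), they contribute at most $-\delta\beta/4=-4\varepsilon\beta$.

Consequently $\mathrm ED_{n_l}(x)/G_{n_l}(0)\le-\varepsilon\beta/2\le-\varepsilon^l/2$. By (5.3), (iii) and Chebyshev's inequality, $\Pr(D_{n_l}(x)<0)\ge1/2$.

The points $x$ under consideration carry the label $+1$ and have $\mu$-measure $\varepsilon/2$. Hence $\mathrm EL(D_{n_l})\ge\varepsilon/4$ for all $l\ge2$, which contradicts AO(II). ∎

COROLLARY 5.1.1. *Let $N\le2$, and let the schedule in* (4.1) *be regular of index $\lambda$. The following are equivalent:*

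(1) *$\{D_n\}$ is universally* AO(I);

(2) *$\{D_n\}$ is universally* AO(II);

(3) *$\lambda\le(3-N)/2$.*

PROOF. Regularity gives $\lambda^*=\lambda$. Apply Theorems 4.1 and 5.1. ∎

EXAMPLE. (1) Let $N\le2$, $a_n=c/(n+c)$ and $R_n=n^\gamma$, with $c>0$ and $0<\gamma<1/N$. This schedule is regular of index $c/\gamma$. The algorithm is AO(I) for all densities whatever $c$ may be. It is universally AO(I) exactly when $c\le\gamma$ for $N=1$, and exactly when $c\le\gamma/2$ for $N=2$.

(2) Let $N=1$ and $a_n=1/n$. No choice $R_n=n^\gamma$ with $0<\gamma<1$ is universally AO(II); schedules of this kind appear in the example of [16, § 3]. The faster truncation $R_n=n/\log(n+1)$ is regular of index 1. It is therefore universally AO(I), although $\sum a_n^2\Gamma(n)=\infty$.

COROLLARY 5.1.2. *There exist gains satisfying* (2.2) *and radii $R_n\uparrow\infty$ for which* (4.1) *is universally* AO(I) *if and only if $N\le3$. The same holds for* AO(II).

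PROOF. For $N\le2$ use Example (1), and for $N=3$ use Theorem 4.2. For $N\ge4$ we have $\lambda^*\ge0>(3-N)/2$, so Theorem 5.1 excludes every schedule. ∎

REMARK. (1) The non-recursive estimate $n^{-1}\sum_{i\le n}\rho_iS_{R_n}(x-X_i)$, with $R_n\to\infty$, is not universally AO(II) in any dimension. Its mean kernel $S_{R_n}$ satisfies the conclusion of Lemma 5.1 with $\zeta=v/R_n$, where $j(v)<0$. Also (5.3) holds with $V_n=1/n$. The construction of $\nu$ above then applies unchanged.

(2) Corollary 5.1.2 concerns the trigonometric basis ordered by Euclidean frequency, and makes no assertion about other bases. We have not characterized the universally optimal schedules among the irregular ones for $N\le2$, or among all those with $\lambda^*=0$ for $N=3$.
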